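# THE ORDER OF MOVES IN THE ITERATIVE SOLUTION OF A GAME

Claude

*Autonomous unpublished manuscript*

Let $A=(a_{ij})$ be the $m\times n$ pay-off matrix of a finite zero-sum game. The first player picks a row and wants the entry to be large; the second picks a column and wants it to be small. Write $\max W$ and $\min W$ for the greatest and least components of a vector $W$. If $v$ is the value of the game, then

$$\min xA\le v\le \max Ay \tag{1}$$

for all probability vectors $x$ and $y$, and $(x,y)$ is a solution when both equalities hold. An increasing affine change of the entries does not affect the solutions, so we assume $0<a_{ij}<1$. The least of the numbers $a_{ij}$ and $1-a_{ij}$ will be called $\alpha$.

In Brown's method [1], known as fictitious play, each player repeatedly makes a best pure reply to all the past moves of the other. Robinson [2] proved convergence for two kinds of vector system, one with simultaneous and one with alternate moves. She noticed that the second seemed faster, and that the two bounds in (1) may be taken after different numbers of steps. This suggests a question. How much can be gained by changing only the order in which the players move?

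We shall show that a simple rule for deciding whose turn it is reduces the error to $O(1/t)$ in every game with a unique solution. The rule must look at the play: any order prescribed in advance fails to give this rate in almost every game without a saddle point.

**DEFINITION 1.** Sequences $U(t)$ of $n$-dimensional vectors and $V(t)$ of $m$-dimensional vectors form a *sequential system* for $A$ if each step is either a *row move*,

$$U(t+1)=U(t)+A_{i\cdot},\qquad V(t+1)=V(t),\qquad\text{where } v_i(t)=\max V(t),$$

or a *column move*,

$$V(t+1)=V(t)+A_{\cdot j},\qquad U(t+1)=U(t),\qquad\text{where } u_j(t)=\min U(t).$$

Here $A_{i\cdot}$ is a row and $A_{\cdot j}$ a column of $A$. Ties may be resolved in any way. The sequence which tells the type of each move is the *order* of the system.

Let $X(t)$ and $Y(t)$ count the uses of the several rows and columns in the first $t$ steps. Let $p(t)$ and $q(t)$ be the numbers of row moves and column moves, so that $p+q=t$. Once both players have moved, the *error* is

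$$E(t)=\frac{\max AY(t)}{q(t)}-\frac{\min X(t)A}{p(t)}.$$

The alternating order gives Robinson's systems of the second kind.

For the original method the error is $O(t^{-1/(m+n-2)})$ by Shapiro [3]. With simultaneous moves it can be of order $t^{-1/n}$ for the identity matrix, which has a unique solution, if ties are resolved badly (Daskalakis and Pan [4]). Without ties after the first step it can be of order $t^{-1/3}$ (Wang [5]), and indeed $t^{-1/k}$ for any $k\ge2$ (Abernethy, Lazarsfeld and Wibisono [6]). In continuous time the rate is $1/t$ (Harris [7]).

To describe our rule, suppose that the first player receives $a_{ij}$ and the second $1-a_{ij}$. Call a player's *score* the largest total which one pure strategy would have earned against his opponent's past moves. If $U(0)=0$ and $V(0)=0$, the two scores are $\max V$ and $p-\min U$. The rule is that *the player with the higher score moves*. To deal with degenerate games we allow a small handicap, fixed in advance.

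**DEFINITION 2.** Let $0\le c\le\alpha/4$, and put

$$h(t)=c\sum_{k=1}^{\infty}\frac{\operatorname{dist}(t,\,2^k\mathbb Z)}{k^2}. \tag{2}$$

A sequential system is *of the third kind* if $U(0)=0$, $V(0)=0$, and the move at time $t$ is a row move exactly when

$$S(t)=\max V(t)+\min U(t)-p(t)-h(t)\ge 0. \tag{3}$$

No knowledge of the value or the solution is required. For example, $c=1/16$ serves for all matrices with entries between $1/4$ and $3/4$.

When the solution is unique, the rows and columns to which it gives positive probability are called *essential*. We call $A$ *nondegenerate* if its solution is unique and every submatrix of value $v$ contains all the essential rows and columns. Almost every matrix, in the sense of Lebesgue measure, is nondegenerate (Lemma 6).

**THEOREM 1.** *For every matrix $A$ and every system of the third kind, $E(t)\to0$ and $p(t)/t\to v$. If $A$ is nondegenerate, then $E(t)=O(1/t)$, even when $c=0$.*

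**THEOREM 2.** *If $A$ has a unique solution and $c>0$, then $E(t)=O(1/t)$ for every system of the third kind.*

The constants depend on $A$ and $c$, but not on the resolution of ties. We make no attempt to keep them small. Robinson remarked that her two bounds need never meet. For the third kind they do meet on a segment of the play, provided the game is rational.

**COROLLARY.** *Suppose that $A$ has rational entries and a unique solution, and that either $c>0$ or $A$ is nondegenerate. Then in every system of the third kind there are times $s<t$ such that*

$$\frac{X(t)-X(s)}{p(t)-p(s)},\qquad \frac{Y(t)-Y(s)}{q(t)-q(s)}$$

*is the exact solution of the game.*

**THEOREM 3.** *Let any order be prescribed. For almost every $m\times n$ matrix without a saddle point, every sequential system with this order satisfies*

$$\limsup_{t\to\infty}\,tE(t)=\infty,$$

*whatever its initial vectors and however its ties are resolved.*

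We show at the end that the rate in Theorem 2 is best possible and that uniqueness cannot be omitted.

The earlier work nearest in spirit is that of Gass, Zafra and Qiu [8] and Washburn [9]. They retain only the more successful player's strategy, and report faster convergence in experiments. The rate $1/t$ has been proved for replies to an anticipated move in certain families of games [10], and for optimistic replies in $2\times2$ games [11]. It has also been obtained, down to a prescribed accuracy, with weights chosen by line search [12]. Regularized methods, which use mixed strategies, attain it in all games [13]. In Theorems 1 and 2 the size of the game is arbitrary, every move is an exact pure best reply to the actual past, and all moves have equal weight.

Several ingredients are borrowed. For $c=0$, rule (3) is fictitious play by a single population in the symmetrization [14] of the game with pay-offs $a_{ij}$ and $1-a_{ij}$. That symmetric game is stable in the sense of Hofbauer and Sandholm [15], and Lemma 1 is a discrete relative of their computation in continuous time. Lemma 2 is the induction of [2] and [3] in another form. The series (2) is modelled on Takagi's nowhere differentiable function, and Lemma 4 on the virial identity of mechanics. The counting of points over a rotation of a torus, used for Theorem 3, is a device from the theory of piecewise translations; compare [16].

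We use two classical facts.

(A) *(Shapley and Snow [17].) Let $x$ and $y$ be extreme points of the sets of optimal strategies of a matrix with positive entries and value $v$. Then there is a nonsingular square submatrix $M$ such that $1/v$ is the sum of the entries of $M^{-1}$, the vectors $x/v$ and $y/v$ consist of the column sums and row sums of $M^{-1}$, and $x$ and $y$ vanish outside the rows and columns of $M$.*

(B) *(Bohnenblust, Karlin and Shapley [18].) If $(x,y)$ is the only solution, then $(Ay)_i<v$ for each inessential row and $(xA)_j>v$ for each inessential column. There are equally many essential rows and columns.*

For any sequential system put

$$f=\max AY-vq,\qquad g=vp-\min XA.$$

These are nonnegative by (1), and

$$E=\frac fq+\frac gp\ge\frac{f+g}{t}. \tag{4}$$

If the solution $(x,y)$ is unique, put also $\xi=X-px$ and $\eta=Y-qy$. The function $x'\mapsto v-\min x'A$ on the simplex is nonnegative, piecewise linear, and zero only at $x$. It is therefore at least a positive multiple of $|x'-x|$. The same holds for the other player, and so

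$$|\xi|=O(g),\qquad |\eta|=O(f). \tag{5}$$

Theorems 1 and 2 will follow from five lemmas. In these $(U,V)$ is of the third kind, and the constants implied by $O$ depend only on $A$ and $c$. An *interval* $(s,s+T)$ has integer end points, both included, and length $T\ge1$. The symbol $\Delta$ denotes the increment over it. We shall study

$$H=vf+(1-v)g,\qquad D=f-g.$$

Since $0<v<1$, a bound for $H$ gives one for $f$ and $g$. In one step $H$ changes by less than $1$.

We need three properties of $h$. First, it changes by at most $\alpha/2$ in one step. Second, each term of (2) is bounded and the $k$th has slope at most $c/k^2$. Hence for every $\varepsilon>0$ there is a $C_\varepsilon$ such that, on all intervals,

$$|\Delta h|\le\varepsilon T+C_\varepsilon. \tag{6}$$

Third, if $s$ is a multiple of $2^k$, then

$$2h(s+2^{k-1})-h(s)-h(s+2^k)=c\,2^k/k^2. \tag{7}$$

Indeed, the terms before the $k$th vanish at all three points, and those after it are linear between $s$ and $s+2^k$.

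A row move decreases $S$ by an amount strictly between $0$ and $1$, and a column move increases it by such an amount. Since $S(0)=0$, rule (3) gives

$$p=vt+D-h-S,\qquad |S|<1. \tag{8}$$

At each step $\max V+\min U$ increases by an amount between $\alpha$ and $1-\alpha$. By the definition of $S$, both $\Delta p$ and $\Delta q$ are therefore at least $\alpha T/2-2$. Thus

$$\Delta p\ge\alpha T/4,\qquad \Delta q\ge \alpha T/4\qquad\text{for } T\ge 8/\alpha. \tag{9}$$

**DEFINITION 3.** The *lag* of the $i$th row is $\max V-v_i$, and that of the $j$th column is $u_j-\min U$. As in [2], a row or column is *eligible* in an interval if its lag is zero at some time in the interval. For $L\ge1$, an interval is *$L$-steady* if each row and column eligible in it has lag at most $L$ at both end points.

A lag changes by less than $1$ in one step. In particular, every interval of length at most $L$ is $L$-steady.

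**LEMMA 1.** *Suppose that an interval of length $T$ is $L$-steady, and that its eligible rows and columns form a submatrix of value $b$. Then*

$$\Delta D=(b-v)T+O(L),\qquad \Delta H=-(b-v)^2T+(b-v)\Delta h+O(L).$$

**PROOF.** We may suppose $T\ge8/\alpha$, for otherwise every term is $O(1)$. For each eligible row, $\Delta v_i=(A\,\Delta Y)_i$ differs from $\Delta\max V$ by at most $L$. For each eligible column, $\Delta u_j=(\Delta X\,A)_j$ differs from $\Delta\min U$ by at most $L$. Only eligible rows and columns are used in the interval. Hence (1), applied to the submatrix, shows that

$$\varphi=\Delta\max V-b\,\Delta q+L,\qquad \psi=b\,\Delta p-\Delta\min U+L$$

are nonnegative. Evaluating $\Delta X\,A\,\Delta Y$ by rows and by columns, we find

$$\Delta p\,(\Delta\max V-L)\le \Delta X\,A\,\Delta Y\le\Delta q\,(\Delta\min U+L).$$

It follows that $\varphi\,\Delta p+\psi\,\Delta q\le2LT$. By (9), $\varphi$ and $\psi$ are $O(L)$. Therefore

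$$\Delta f=(b-v)\Delta q+O(L),\qquad \Delta g=-(b-v)\Delta p+O(L).$$

Subtraction gives the formula for $\Delta D$. Then (8) gives $\Delta p=bT-\Delta h+O(L)$. Substituting this in

$$\Delta H=(b-v)\bigl(v\,\Delta q-(1-v)\Delta p\bigr)+O(L)=(b-v)(vT-\Delta p)+O(L),$$

we obtain the formula for $\Delta H$.

**LEMMA 2.** *Let $k\ge2$. An interval of length $T$ in which at most $k$ rows and columns altogether are eligible can be divided into consecutive intervals, the $r$th of which is $L_r$-steady, with*

$$\sum_r L_r\le 6k\,T^{1-1/(k-1)}.$$

**PROOF.** If $k=2$, one row and one column have lag zero throughout, and the interval is $1$-steady. Let $k>2$, and assume the lemma for $k-1$. Put $L=\lceil T^{1-1/(k-1)}\rceil$. Call a subinterval of length $L$ *full* if $k$ rows and columns are eligible in it.

If there are full subintervals, take as one piece the interval from the beginning of the first to the end of the last. This piece is $L$-steady. Divide what remains into intervals of length $L$ and at most two shorter ones. The shorter ones are $L$-steady. Those of length $L$ are not full, so the induction hypothesis applies to them. The resulting sum is at most

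$$3L+\frac TL\cdot6(k-1)L^{1-1/(k-2)}\le 6\,T^{1-1/(k-1)}+6(k-1)\,T^{1-1/(k-1)},$$

as required.

Now put $\beta=1-1/(m+n-1)$. There are only finitely many submatrices, so we can choose $\delta>0$ such that the value of each is either equal to $v$ or differs from $v$ by at least $\delta$.

**LEMMA 3.** *On every interval of length $T$,*

$$\Delta H+\tfrac12\delta\,|\Delta D|\le O(T^\beta). \tag{10}$$

*If no submatrix formed from rows and columns eligible in the interval has value $v$, then*

$$\Delta H\le-\tfrac12\delta^2T+O(T^\beta). \tag{11}$$

**PROOF.** Divide the interval by Lemma 2 with $k=m+n$. Let the $r$th piece have length $T_r$, and let its eligible submatrix have value $b_r$. We have $(b_r-v)^2\ge\delta|b_r-v|$. Hence Lemma 1, together with (6) for $\varepsilon=\delta/2$, gives on this piece

$$\Delta H\le-\tfrac12\delta\,|b_r-v|\,T_r+O(L_r),\qquad |\Delta D|\le|b_r-v|\,T_r+O(L_r).$$

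Summing over $r$ proves (10). Under the further hypothesis every $|b_r-v|$ is at least $\delta$, and we get (11).

On the interval $(0,t)$, (10) shows that $f$ and $g$ are $O(t^\beta)$. By (4) and (9), $E(t)\to0$. By (6) and (8), $p(t)/t\to v$. This is the first assertion of Theorem 1.

**LEMMA 4.** *Suppose that the solution $(x,y)$ is unique, and put $Q=\xi A\eta$. Then $Q=O(H^2)$. There is a time $t_1$, depending only on $A$ and $c$, from which on*

$$xA\eta=O(1),\qquad \xi Ay=O(1), \tag{12}$$

*each row move adds $f+O(1)$ to $Q$, and each column move adds $-g+O(1)$.*

**PROOF.** The bound for $Q$ follows from (5). By (5), (9) and the estimate just obtained, $X/p-x$ and $Y/q-y$ are $O(t^{\beta-1})$. So by (B) there is a $t_1$ from which on only essential rows and columns are used. In the sum

$$xA\eta=\sum_j\bigl((xA)_j-v\bigr)Y_j$$

only the inessential columns contribute, and these are used at most $t_1$ times. The same argument applies to $\xi Ay$. This proves (12).

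Write $e_i$ for the $i$th unit vector. A move with the essential row $i$ adds $e_i-x$ to $\xi$. Since $(Ay)_i=v$, it adds

$$(A\eta)_i-xA\eta=\max V-vq-xA\eta=f+O(1)$$

to $Q$. A move with the essential column $j$ adds $(\xi A)_j-\xi Ay=-g+O(1)$.

By (10), $H$ must fall unless $f$ and $g$ are both nearly constant. If they are nearly constant and $H$ is large, Lemma 4 forces the numbers of row and column moves to stay very close to the ratio $g:f$. The purpose of the handicap is to make this impossible.

**LEMMA 5.** *Suppose that the solution is unique and $c>0$. There is an $R_0$, depending only on $A$ and $c$, with the following property. If $s\ge t_1$ and $H(s)=R\ge R_0$, then there is a time $t>s$ such that $H(t)<R$, and $H\le2R$ throughout $(s,t)$.*

**PROOF.** Fix $\gamma>0$ with $(1+\gamma)\beta<1$. Choose $k$ so that $R^{1+\gamma}\le2^k<2R^{1+\gamma}$, and put $N=2^{k-1}$. Then $N^\beta=o(R)$. By (10), if $R$ is large, $H\le2R$ throughout the interval $(s,s+4N)$.

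Suppose that also $H\ge R$ throughout this interval. Applying (10) from $s$ to each later time in it, we see that $H$ and $D$ stay within $O(N^\beta)$ of their values at $s$. The same is true of $f=H+(1-v)D$ and $g=H-vD$.

The interval contains one of the form $(s',s'+2N)$ with $s'$ a multiple of $2^k$. Let $\Delta_1$ and $\Delta_2$ denote increments over its two halves. Lemma 4 gives

$$\Delta_rQ=\bigl(f(s)+g(s)\bigr)\Delta_rp-g(s)N+O(N^{1+\beta}),\qquad r=1,2,$$

while (7) and (8) give

$$\Delta_2p-\Delta_1p=2cN/k^2+O(N^\beta).$$

Here $Q=O(R^2)$, and $R\le f(s)+g(s)=O(R)=O(N)$. Subtracting the two equations for $Q$, we therefore obtain

$$RN/k^2=O(R^2+N^{1+\beta}).$$

After division by $RN$ this becomes

$$1/k^2=O\bigl(R^{-\gamma}+R^{(1+\gamma)\beta-1}\bigr).$$

Both exponents are negative, and $k=O(\log R)$. So this is impossible for large $R$, and $H$ falls below $R$ somewhere in $(s,s+4N)$.

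**PROOF OF THEOREMS 1 AND 2.** By (4) and (9), it remains to show that $H=O(1)$. Up to time $t_1$ we have $H\le t_1$.

**CASE 1.** Let $A$ be nondegenerate. Fix $T$ so large that the right side of (11) is negative, and consider an interval $(s,s+T)$ with $s\ge t_1$. If some essential row or column is not eligible in it, then (11) applies and $H(s+T)<H(s)$. Otherwise all the essential rows and columns have lag at most $T$ at time $s+T$. At that time, by (12),

$$f=(\max V-xV)+xA\eta\le T+O(1),$$
$$g=(Uy-\min U)-\xi Ay\le T+O(1).$$

Thus $H=O(1)$ at the times $t_1,\ t_1+T,\ t_1+2T,\dots$, and hence at all times.

**CASE 2.** Let the solution be unique and $c>0$. Put $s_0=t_1$. If $H(s_r)<R_0$, let $s_{r+1}=s_r+1$; otherwise let $s_{r+1}$ be the time supplied by Lemma 5. By induction $H(s_r)\le\max(t_1,R_0+1)$ for all $r$. Between these times $H$ is at most twice this bound. Both theorems are now proved.

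**PROOF OF THE COROLLARY.** By (A), $x$ and $y$ are rational. So the components of $\xi(t)$ and $\eta(t)$ have a common denominator independent of $t$. They are bounded by (5), since $H$ is bounded. Hence the pair $(\xi,\eta)$ takes some value infinitely often. Choose two such times at least $8/\alpha$ apart. Between them $\Delta X=x\,\Delta p$ and $\Delta Y=y\,\Delta q$, and $\Delta p$, $\Delta q$ are positive by (9).

Such a segment can be recognized without knowing the solution, by the equation $(\min\Delta U)/\Delta p=(\max\Delta V)/\Delta q$.

**LEMMA 6.** *Almost every matrix is nondegenerate and has essential rows and columns which form exactly the submatrix $M$ of* (A).

**PROOF.** For each position of a square submatrix $M$, the sum $\sigma(M)$ of the entries of $M^{-1}$ is a rational function of the entries of $A$. It depends on every entry of $M$, since each of its partial derivatives at the identity is $-1$. Different positions therefore give different functions. Outside a set of measure zero, then, all square submatrices are nonsingular, the numbers $\sigma(M)$ are distinct, and no row sum or column sum of any $M^{-1}$ vanishes.

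For such a matrix only one $M$ has $\sigma(M)=1/v$. By (A) there is only one pair of extreme optimal strategies, and it uses all the rows and columns of $M$. Applying (A) to any submatrix of value $v$, we see that it contains $M$.

We turn to Theorem 3. From now on the order is prescribed and the initial vectors are arbitrary. Let $A$ be as in Lemma 6, without a saddle point, and with entries linearly independent over the rationals. Then $M$ has $r\ge2$ rows. Suppose that some sequential system with the given order has $E(t)=O(1/t)$. By (4) and (5), $\xi$ and $\eta$ are bounded. We shall reach a contradiction after excluding one more set of matrices of measure zero.

**LEMMA 7.** *Under these assumptions, the runs of consecutive moves by the same player have bounded length.*

**PROOF.** Two distinct rows of $A$ cannot have the same product with a nonzero integer vector. If $q$ were bounded, $Y/q$ would eventually be constant, and equal to $y$ because $E\to0$. Two rows of $M$ would then have the same product with $Y$. So $q\to\infty$, and likewise $p\to\infty$.

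For the same reason, two given components of $V$ can be equal for at most one value of $q$, and two of $U$ for at most one value of $p$. Hence there are eventually no ties. From then on, each move in a run of row moves adds the same nonzero vector $e_i-x$ to $\xi$. As $\xi$ is bounded, so are the lengths of these runs. Column moves are treated in the same way.

We may therefore suppose that the prescribed order has bounded runs. The two-sided sequences which are limits of its shifts, as the amount of shift tends to infinity, form a nonempty compact invariant set. Choose $w$ in a minimal closed invariant subset. There are then two sequences of *return times*, one tending to $+\infty$ and one to $-\infty$, along which the shifts of $w$ converge to $w$. After shifting $w$, we may assume that its step $-1$ is a column move and its step $0$ a row move. Let $p_w(t)$ and $q_w(t)$ count the row and column moves of $w$ between times $0$ and $t$, with a minus sign if $t<0$. We thin out the return times so that $p_w$ and $q_w$ are strictly monotone along each sequence. These choices depend on the order alone.

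Since $\xi$ and $\eta$ are bounded, inessential rows and columns are used only finitely often. After discarding an initial segment we have a sequential system for $M$, whose rows and columns we number $1,\dots,r$.

Let $Z$ be the space of pairs $z=(\xi,\eta)$ of $r$-dimensional vectors, each with sum zero. The matrix $M$ is nonsingular, and $xM$ and $My$ have all their components equal to $v$. Hence $\xi\mapsto\xi M$ and $\eta\mapsto M\eta$ map the vectors of sum zero isomorphically onto $\mathbb R^r$ modulo constant vectors. We can thus absorb the initial vectors by adding a fixed point of $Z$ to $(\xi,\eta)$. The system becomes a sequence of points in a closed ball $B$ of $Z$, with these moves:

- A row move adds $e_i-x$ to $\xi$, where $(M\eta)_i=\max M\eta$.
- A column move adds $e_j-y$ to $\eta$, where $(\xi M)_j=\min\xi M$.

A *path* is a two-sided sequence of points of $Z$ which makes these moves in the order $w$. Let $\Lambda$ be the lattice of integer points of $Z$, and call the elements of the torus $Z/\Lambda$ *classes*. Whatever rows and columns a path uses, its class at time $t$ is its class at time $0$ translated by

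$$\rho(t)=\bigl(p_w(t)(e_1-x),\ q_w(t)(e_1-y)\bigr).$$

**LEMMA 8.** *For almost every $A$ under consideration, the points $\rho(t)$ are dense in $Z/\Lambda$ along each of the two sequences of return times.*

**PROOF.** This is Weyl's argument. Use $x_2,\dots,x_r,y_2,\dots,y_r$ as variables in the unit cube. For a nontrivial character $\chi$ of the torus, the functions $\chi(\rho(t))$ belonging to one sequence of return times are orthonormal. The mean of the first $l^2$ of them has squared norm $l^{-2}$, so these means tend to zero almost everywhere. There are countably many characters. Hence for almost every $(x,y)$ the distribution of the first $l^2$ points tends to the uniform distribution, and the points are dense.

Finally, $x$ and $y$ are the normalized column sums and row sums of $M^{-1}$. The map $M\mapsto(x,y)$ is thus a submersion, and the inverse image of a set of measure zero has measure zero.

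Assume from now on that this density holds. Let $K$ be the set of positions at time $0$ of paths which lie entirely in $B$. The conditions defining a move are closed, so a diagonal argument shows that $K$ is compact. The same argument shows that $K$ is not empty, because $w$ is a limit of shifts of the given order. It also shows the following.

$$\text{Every limit point of a path in } B \text{ along a sequence of return times belongs to } K. \tag{13}$$

Let $\nu(\theta)$ be the number of points of $K$ in the class $\theta$. It is finite. By (13) and Lemma 8, it is positive for every $\theta$. Let its least value $\nu_0$ be attained at $\theta_0$.

Say that $\theta$ has a *tie at step $t$* in either of two cases. Either step $t$ of $w$ is a row move, and $M\eta$ has two equal components at some point of the class $\theta+\rho(t)$; or it is a column move, and $\xi M$ has two equal components at such a point.

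**LEMMA 9.** *If $\theta$ has no tie at any step $t\ge0$, or has none at any step $t<0$, then $\nu(\theta)=\nu_0$.*

**PROOF.** A step without a tie maps the class $\theta+\rho(t)$ one-to-one onto the class $\theta+\rho(t+1)$. In a row move, for instance, $\eta$ is unchanged and determines the vector added to $\xi$.

Take a path in $B$ through each of the $\nu(\theta)$ points of $K$ in $\theta$. In the direction of time which is free from ties, these paths remain distinct. Since they are congruent modulo $\Lambda$, they remain at distance at least $1$ from one another. Choose return times in that direction along which $\theta+\rho(t)\to\theta_0$ and all these paths converge. By (13) the limits are $\nu(\theta)$ distinct points of $K$ in $\theta_0$. Hence $\nu(\theta)\le\nu_0$.

**LEMMA 10.** *There is a straight line in $Z$ along which $\nu=\nu_0$.*

**PROOF.** The points whose classes have a tie at a given step lie on countably many hyperplanes. Each is a level set of one of the linear forms

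$$(M\eta)_i-(M\eta)_{i'}\quad(i<i'),\qquad (\xi M)_j-(\xi M)_{j'}\quad(j<j').$$

These forms are nonzero on $Z$, and no two are proportional.

A class cannot have ties from the same form at steps $t<0$ and $t'\ge0$. Suppose that it did, for the form belonging to rows $i$ and $i'$. Subtracting the two equations and using $(My)_i=(My)_{i'}$, we get

$$(M_{i\cdot}-M_{i'\cdot})\,W=0$$

for an integer vector $W$ whose components have sum $q_w(t')-q_w(t)$. This sum is positive, since step $-1$ is a column move. That contradicts the independence of the entries. For a form belonging to two columns the sum is $p_w(t')-p_w(t)$. This too is positive, since step $0$ is a row move and step $t'$, being a column move, comes after it.

By Lemma 9, the points where $\nu\ne\nu_0$ therefore lie in countably many affine subspaces of codimension two. Almost every line in a given direction misses them all.

**PROOF OF THEOREM 3.** Translate the line of Lemma 10 by an element of $\Lambda$ so that it meets $K$. Write it as $z+\lambda\zeta$, where $\zeta\ne0$. The set of real $\lambda$ for which $z+\lambda\zeta\in K$ is closed and not empty. We show that it is open.

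Let $\lambda_0$ belong to it, and let $\theta$ be the class of $z+\lambda_0\zeta$. Since $\theta$ is a translate of a lattice and $K$ is compact, every point of $\theta$ sufficiently near $K$ belongs to $K$. For $\lambda$ near $\lambda_0$, take the $\nu_0$ points of $K$ in the class of $z+\lambda\zeta$ and translate them by $(\lambda_0-\lambda)\zeta$. We obtain $\nu_0$ distinct points of $K$ in $\theta$, and hence all of them. One is $z+\lambda_0\zeta$. Therefore $z+\lambda\zeta\in K$.

It follows that the compact set $K$ contains the whole line. This contradiction proves Theorem 3.

Two remarks show the limits of Theorem 2. First, if the solution is unique and is not a saddle point, no sequential system has $E(t)=o(1/t)$. For by (B) neither $x$ nor $y$ is pure, so every move changes $(\xi,\eta)$ by a vector whose length is bounded below. By (4) and (5), $tE(t)$ cannot tend to zero.

Second, without uniqueness there may be no order at all which gives the rate $1/t$. Take, before rescaling,

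$$A=\begin{pmatrix}1&1&-1\\-1&-1&1\\1&-3&0\\-3&1&0\end{pmatrix},$$

and resolve ties in favor of the least index. The value is $0$, and no row is optimal. Every optimal $y$ has $y_1\ge1/8$ and $y_2\ge1/8$. One of them is $(\frac14,\frac14,\frac12)$, and it shows that $g\ge(X_3+X_4)/2$.

Suppose that $E(t)=O(1/t)$. Then $g$ is bounded, so the last two rows are used only finitely often. Hence $u_1-u_2$ is eventually constant, and one of the first two columns is used only finitely often. Since $E\to0$, this is possible only if $q$ is bounded. But then $V$ is eventually constant and $X/p$ tends to a pure strategy, which contradicts $E\to0$.

## BIBLIOGRAPHY

[1] G. W. Brown, *Iterative solution of games by fictitious play*, in Activity Analysis of Production and Allocation, Wiley, 1951, 374–376.

[2] J. Robinson, *An iterative method of solving a game*, Ann. of Math. 54 (1951), 296–301.

[3] H. N. Shapiro, *Note on a computation method in the theory of games*, Comm. Pure Appl. Math. 11 (1958), 587–593.

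[4] C. Daskalakis and Q. Pan, *A counter-example to Karlin's strong conjecture for fictitious play*, Proc. FOCS 2014, 11–20.

[5] Y. Wang, *Tie-breaking agnostic lower bound for fictitious play*, arXiv:2507.09902.

[6] J. Abernethy, J. Lazarsfeld and A. Wibisono, *Arbitrarily slow polynomial convergence of fictitious play*, arXiv:2610.08768.

[7] C. Harris, *On the rate of convergence of continuous-time fictitious play*, Games Econom. Behav. 22 (1998), 238–259.

[8] S. I. Gass, P. M. R. Zafra and Z. Qiu, *Modified fictitious play*, Naval Res. Logist. 43 (1996).

[9] A. Washburn, *A new kind of fictitious play*, Naval Res. Logist. 48 (2001), 270–280.

[10] A. Cloud, A. Wang and W. Kerr, *Anticipatory fictitious play*, Proc. IJCAI 2023, 73–81.

[11] J. Lazarsfeld, G. Piliouras, R. Sim and S. Skoulakis, *Optimism without regularization: constant regret in zero-sum games*, arXiv:2506.16736.

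[12] E. Markakis and C. Santorinaios, *Do not discretize, optimize: almost greedy fictitious play*, arXiv:2606.12149.

[13] A. Rakhlin and K. Sridharan, *Optimization, learning, and games with predictable sequences*, Adv. Neural Inf. Process. Syst. 26 (2013).

[14] J. H. Griesmer, A. J. Hoffman and A. Robinson, *On symmetric bimatrix games*, IBM Research Paper RC-959, 1963.

[15] J. Hofbauer and W. H. Sandholm, *Stable games and their dynamics*, J. Econom. Theory 144 (2009), 1665–1693.

[16] D. Volk, *Attractors of piecewise translation maps*, arXiv preprint, 2017.

[17] L. S. Shapley and R. N. Snow, *Basic solutions of discrete games*, Ann. of Math. Studies 24 (1950), 27–35.

[18] H. F. Bohnenblust, S. Karlin and L. S. Shapley, *Solutions of discrete, two-person games*, Ann. of Math. Studies 24 (1950), 51–72.
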